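# Bandwidth choice by close triples for robust scale function estimation under random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a scale function from differences of responses, when the design on $[0,1]^d$ is random, the errors are normal and an unknown fraction $\epsilon$ of the data are gross errors. The regression function and the unknown design density are Hölder of order $\alpha\le1$, and the scale function is Hölder of order $\beta$. The density and the scale are bounded above and away from zero. We construct a bandwidth selector, penalized by counts of close triples of design points, which uses none of $\alpha,\beta,\epsilon$, only upper bounds for $\beta$ and the Hölder norms. Up to a logarithm, the resulting $L^1$ risk is at most of order
$$\epsilon+n^{-\frac{\beta}{2\beta+d}}+n^{-\frac{4\alpha\beta}{4\alpha\beta+2\alpha d+\beta d}}+n^{-\frac{3\alpha}{2\alpha+d}}+(\epsilon/n^2)^{\frac{\alpha}{\alpha+d}}.$$
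No estimator that resists gross errors in pure-noise data can improve this by a power of $n$, at any $(\alpha,\beta,\epsilon)$. Resistance is therefore compatible with the clean-data minimax exponent exactly when $\alpha\ge\beta d/(4\beta+6d)$. If the outliers are chosen after seeing the sample, the threshold is $\beta d/(4\beta+2d)$, and no resistant estimator improves on the exponent of consecutive differences.

*Keywords:* Adaptation; Data-driven bandwidth; Differences; Gross-error model; Heteroscedasticity.

## 1. Introduction

Suppose that independent observations follow the model
$$Y_i=g(X_i)+\sigma(X_i)U_i,\qquad 1\le i\le n,\tag{1}$$
where $X_i$ has density $f$ on $[0,1]^d$ and $U_i\sim N(0,1)$ is independent of $X_i$. The target is the scale function $\sigma$, of Hölder smoothness $\beta$. The nuisance functions $f$ and $g$ have smoothness $\alpha\le1$, and part of the sample may consist of outliers.

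Since Rice (1984), the usual way of eliminating $g$ has been to take differences of neighbouring responses. On a regular grid this gives the minimax rate
$$R_{\rm con}=\varrho_n+n^{-2\alpha/d},\qquad \varrho_n=n^{-\beta/(2\beta+d)}$$
(Wang et al., 2008; Cai et al., 2009). Levine (2006) studied the choice of the bandwidth. Ghement et al. (2008) and Boente et al. (2010) made the method robust by applying a bounded score to consecutive differences. Boente et al. (2012) then proposed robust cross-validation criteria. They derived the limit law of the estimator when the selected bandwidth is equivalent to a deterministic sequence, but did not determine how well a robust selector can perform.

A random design offers more, because some pairs of points lie much closer together than the typical spacing. Using only those pairs reduces the bias due to $g$ (Robins et al., 2008). It leads to the rate
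$$R_{\rm pair}=\varrho_n+n^{-4\alpha\beta/(4\alpha\beta+2\alpha d+\beta d)},$$
obtained for $d=1$ by Shen et al. (2020). Dobriban et al. (2026) and Aronow and Lopatto (2026) treat constant variance in higher dimensions. These results concern clean data.

There are now two bandwidths to select: a smoothing bandwidth, and a *pairing bandwidth* that decides which differences are used. The second raises a difficulty that a bounded score does not remove. Close pairs are rare, so a few clustered outliers can supply a large share of them. When close pairs and ordinary neighbours disagree, the cause may be a rough mean or it may be contamination, and these call for opposite choices.

The closest earlier result on this kind of conflict is due to Liu and Gao (2019). They showed that a density at a point cannot be estimated adaptively in both its smoothness and the proportion of arbitrary contamination. For the regression function under integrated loss, the two effects simply add (Du et al., 2018). In high-dimensional mean testing, Canonne et al. (2023) found a polynomial difference between oblivious and data-dependent outliers. We know of no earlier theory for choosing the pairing bandwidth from contaminated data.

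This paper determines the best possible outcome of that choice, up to factors $n^{o(1)}$. Under the gross-error model, a single data-driven estimator has $L^1$ risk of order at most $\epsilon+R_{\rm tri}(\epsilon)\log n$, where
$$R_{\rm tri}(\epsilon)=R_{\rm pair}+n^{-3\alpha/(2\alpha+d)}+(\epsilon/n^2)^{\alpha/(\alpha+d)}.\tag{2}$$
The last two terms measure how accurately close *triples* reveal clustered outliers. They are unavoidable for every estimator that is resistant, in the sense of Section 5, at the single model $f\equiv1$, $g\equiv0$, $\sigma\equiv1$. So one procedure is best among resistant procedures for all $(\alpha,\beta,\epsilon)$ at once. If the outliers may depend on the sample, the best rate becomes $\epsilon+R_{\rm con}$.

Section 2 defines the estimators and Section 3 the selector. The risk bound is stated in Section 4 and the lower bounds in Section 5. Section 6 discusses the scope of the results. All proofs are in the Appendix.

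## 2. The estimators

We use the bounded Welsch score $\chi(u)=1-e^{-u^2/2}$. For two independent responses $Y,Y'$ at the same point $x$,
$$E\{1-\chi(Y-Y')\}=v(x):=\{1+2\sigma^2(x)\}^{-1/2}.$$
We assume $1/2\le\sigma\le2$, so that $1/3\le v\le(2/3)^{1/2}$.

Put $m=n/2$, draw an independent Poisson variable $N$ with mean $m$, and retain the first $\min(N,n)$ observations $Z_i=(X_i,Y_i)$. All bandwidths are of the form $2^{-k}$. The *$h$-cubes* are the cells of the dyadic partition of $[0,1]^d$ with side $h$. Set
$$\lambda_h=mh^d,\qquad K_h(x,x')=h^{-d}\,\mathbb 1\{x,x'\text{ lie in the same }h\text{-cube}\}.$$
Let $h_0$ be the largest bandwidth with $\lambda_{h_0}\le1$, and call the $h_0$-cubes *boxes*. For $k=2,3$, define
$$S_k[F]=m^{-k}\sum F(Z_{i_1},\dots,Z_{i_k}).$$
The sum runs over the ordered $k$-tuples of distinct indices whose observations make up the entire content of a box.

Fix an integer $\bar\beta\ge1$, a pairing bandwidth $h\le h_0$ and a smoothing bandwidth $b\in[h_0,1]$. On each $b$-cube $I$, take a polynomial $\pi$ of degree less than $\bar\beta$ that minimizes
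$$S_2\Big[\mathbb 1_I(x_1)K_h(x_1,x_2)\Big\{1-\chi(y_1-y_2)-\frac{\pi(x_1)+\pi(x_2)}2\Big\}^2\Big].\tag{3}$$
Let $\hat v_{h,b}$ be the resulting piecewise polynomial, truncated to $[1/3,(2/3)^{1/2}]$. The scale estimator is
$$\hat\sigma_{h,b}=\{(\hat v_{h,b}^{-2}-1)/2\}^{1/2}.$$
Ties in all minimizations are broken by a fixed measurable rule.

**Remark 2.1.** The choice $h=h_0$ is the analogue of consecutive differences, and smaller $h$ gives a bounded-score version of the close-pair regression of Shen et al. (2020). Unlike Boente et al. (2012), we evaluate the score at a fixed scale and invert its expectation. The Poisson sample size serves only to make the boxes independent.

## 3. A robust bandwidth selector

Define
$$t_h=\frac{\log n}{\sqrt n\,\lambda_h},\qquad s_{h,b}=\Big(\frac{\log n}{n\lambda_hb^d}\Big)^{1/2},\qquad \mathcal H=\{h\le h_0:t_h\le1\}.$$
For $h\le h'$ in $\mathcal H$, write $\Delta=K_h-K_{h'}$ and
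$$\hat T(h,h')=S_3[\Delta(x_1,x_2)\Delta(x_1,x_3)]-2S_2[\Delta(x_1,x_2)],\qquad \hat T(h)=\max_{h'\in\mathcal H,\,h'\ge h}\hat T(h,h').\tag{4}$$
Since $\hat T(h,h)=0$, we have $\hat T(h)\ge0$. The criterion for the pairing bandwidth is
$$CV(h)=S_2\big[K_h(x_1,x_2)\{\chi(y_1-y_2)-2\}\big]+33\{\hat T(h)+t_h\}.\tag{5}$$
Let $D(h)=CV(h)-\min_{\mathcal H}CV$.

For each $b$, let $\hat h(b)$ minimize $D(h)+s_{h,b}$ over $\mathcal H$, and let $e(b)$ be the minimum. Write $\hat\sigma_b=\hat\sigma_{\hat h(b),b}$. Given a tuning constant $\Gamma$, set
$$A(b)=\max_{h_0\le b'\le b}\{\|\hat\sigma_b-\hat\sigma_{b'}\|_1-\Gamma e(b')\}_+,\qquad \hat b=\operatorname*{argmin}_{h_0\le b\le1}\{A(b)+\Gamma e(b)\}.\tag{6}$$
The final estimator is $\hat\sigma=\hat\sigma_{\hat b}$. We write $\tilde\sigma$ for the estimator obtained when $\mathcal H$ is replaced by $\{h_0\}$.

**Remark 3.1.** On clean data, the first term of (5) estimates the bias of differencing at distance $h$, up to an additive constant and a term reflecting the roughness of $f$. Outliers of total mass $\epsilon$, concentrated with density $k$, can lower this term by about $\epsilon k$. They then contribute about $\epsilon k^2$ to triple counts. The statistic (4) estimates a weighted integral of $(p_h-p_{h'})^2(p_h-2)$, where $p_h$ is the population histogram of the design. This integrand is never positive for a clean density bounded by 2, however rough it is, but it is large on clusters.

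Penalized estimation of a quadratic functional goes back to Laurent and Massart (2000), and (6) is the rule of Goldenshluger and Lepski (2011). The new ingredient is the penalty (4).

## 4. Asymptotic behavior of the data-driven estimator

Let $\|\cdot\|_{C^s}$ be the usual Hölder norm, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. Fix $C_H\ge2$. For $0<\alpha\le1$ and $0<\beta\le\bar\beta$, let $\mathcal P(\alpha,\beta)$ be the set of laws (1) satisfying the following conditions.

**C1.** $1/2\le f\le2$ and $\|f\|_{C^\alpha}\le C_H$.

**C2.** $\|g\|_{C^\alpha}\le C_H$.

**C3.** $1/2\le\sigma\le2$ and $\|\sigma\|_{C^\beta}\le C_H$.

The pure-noise law, with $f\equiv1$, $g\equiv0$ and $\sigma\equiv1$, is denoted by $P_0$.

In the gross-error model of Huber (1964), the sample is i.i.d. from $(1-\epsilon)P+\epsilon Q$. Here $0\le\epsilon\le1/2$ and $Q$ is any law on $[0,1]^d\times\mathbb R$. For an estimator $\sigma^*$, put
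$$\mathcal R^{\rm GE}(\sigma^*,P,\epsilon)=\sup_QE\|\sigma^*-\sigma\|_1 .$$

**Theorem 4.1.** *There is $\Gamma_0=\Gamma_0(d,\bar\beta,C_H)$ such that, for $\Gamma\ge\Gamma_0$, the following statements hold for all $n\ge n_0$, $\alpha\in(0,1]$, $\beta\in(0,\bar\beta]$ and $\epsilon\in[0,1/2]$. The constants $C$ and $n_0$ depend only on $d,\bar\beta,C_H,\Gamma$.*

*(a) For every $P\in\mathcal P(\alpha,\beta)$ and every $Q$, with probability at least $1-1/n$,*
$$\|\hat\sigma-\sigma\|_1\le C\min_{h\in\mathcal H,\ h_0\le b\le1}\Big\{b^\beta+h^{2\alpha}+s_{h,b}+t_h+\frac{\epsilon}{\lambda_h^2}\Big\}.$$

*(b) For every $P\in\mathcal P(\alpha,\beta)$, we have $\mathcal R^{\rm GE}(\hat\sigma,P,\epsilon)\le C\{\epsilon+R_{\rm tri}(\epsilon)\log n\}$.*

*(c) $\mathcal R^{\rm GE}(\hat\sigma,P_0,\epsilon)\le C(\epsilon+n^{-1/2}\log n)$.*

**Remark 4.1.** The three terms of (2) other than $\varrho_n$ are weighted geometric means of $n^{-2\alpha/d}$ with $\varrho_n$, $n^{-1/2}$ and $\epsilon$, respectively. Hence $R_{\rm tri}(\epsilon)\le4(R_{\rm con}+\epsilon)$. Up to the logarithm, the selector never does worse than the rate of consecutive differences. It gains a power of $n$ whenever $n^{-2\alpha/d}$ exceeds $\varrho_n+\epsilon$ by a power of $n$.

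## 5. Optimality among resistant estimators

We also consider *replacement contamination* (Donoho and Huber, 1983). A sample is drawn from $P$, and a possibly randomized rule inspects it and alters at most $\epsilon n$ observations. Let $\mathcal R^{\rm REP}(\sigma^*,P,\epsilon)$ be the supremum of $E\|\sigma^*-\sigma\|_1$ over such rules.

Fix $\beta$ and one of the two contamination models, with risk $\mathcal R$. A sequence of possibly randomized estimators $\sigma_n^*$ is called *resistant* if there are constants $k_n=n^{o(1)}$ such that
$$\mathcal R(\sigma_n^*,P_0,\epsilon)\le k_n(\epsilon+\varrho_n)\qquad\text{for all }\epsilon\in[0,1/2].\tag{7}$$
This is a weak form of bounded gross-error sensitivity, since it is imposed at one law only. By Theorem 4.1(c), $\hat\sigma$ is resistant to gross errors for every $\beta$.

**Theorem 5.1.** *Fix $\alpha\in(0,1]$ and $\beta\in(0,\bar\beta]$, and let $\sigma_n^*$ be resistant to gross errors. For every $\eta>0$, every sequence $\epsilon_n\in[0,1/2]$ and all large $n$,*
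$$\sup_{P\in\mathcal P(\alpha,\beta)}\mathcal R^{\rm GE}(\sigma_n^*,P,\epsilon_n)\ge n^{-\eta}\{\epsilon_n+R_{\rm tri}(\epsilon_n)\}.$$

The competitor $\sigma_n^*$ may be designed for the given $\alpha$, $\beta$ and $\epsilon_n$, provided that it satisfies (7).

**Theorem 5.2.** *Fix $\alpha\in(0,1]$ and $\beta\in(0,\bar\beta]$.*

*(a) For $\Gamma$ large enough, depending only on $d,\bar\beta,C_H$, the estimator $\tilde\sigma$ is resistant to replacements. For large $n$, all $P\in\mathcal P(\alpha,\beta)$ and all $\epsilon\in[0,1/2]$,*
$$\mathcal R^{\rm REP}(\tilde\sigma,P,\epsilon)\le C(\epsilon+R_{\rm con}\log n).$$

*(b) If $\sigma_n^*$ is resistant to replacements, then for every $\eta>0$, every sequence $\epsilon_n\in[0,1/2]$ and all large $n$,*
$$\sup_{P\in\mathcal P(\alpha,\beta)}\mathcal R^{\rm REP}(\sigma_n^*,P,\epsilon_n)\ge n^{-\eta}(\epsilon_n+R_{\rm con}).$$

**Corollary 5.1.** *For $\alpha\in(0,1]$ and $\beta\in(0,\bar\beta]$, the minimax $L^1$ risk over $\mathcal P(\alpha,\beta)$ with clean data is $n^{o(1)}R_{\rm pair}$. Up to a factor $n^{o(1)}$, it is attained*

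*(i) by an estimator resistant to gross errors if and only if $\alpha\ge\beta d/(4\beta+6d)$;*

*(ii) by an estimator resistant to replacements if and only if $\alpha\ge\beta d/(4\beta+2d)$.*

The table gives the best exponent $r$ in the clean-data rate $n^{-r}$ when $d=1$ and $\beta=2$.

| Requirement | $\alpha=1/4$ | $\alpha=1/6$ | $\alpha=1/10$ |
|---|---|---|---|
| None | $2/5$ | $4/11$ | $4/15$ |
| Resistant to gross errors | $2/5$ | $4/11$ | $1/4$ |
| Resistant to replacements | $2/5$ | $1/3$ | $1/5$ |

## 6. Concluding remarks

In regular parametric models, bounding the gross-error sensitivity costs a constant factor in efficiency (Hampel et al., 1986). Here it can cost a power of $n$, and the power depends on how the outliers arise. A small amount of independent contamination can reproduce the distribution of the close pairs generated by a rough model, but it leaves a trace in the triples. Theorem 4.1 exploits that trace, and Theorem 5.1 shows that no other feature of the data improves the exponent.

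The results assume normal errors at the central model, $\alpha\le1$, and a design density as smooth as the regression function. The proof of Theorem 5.1 varies $f$, so it does not cover a known design density. The upper and lower bounds differ by a factor $n^{o(1)}$. The constants in the selector were chosen for the proofs, and its finite-sample behavior has not been studied.

## Appendix

### A.1. Upper bounds

Constants here depend only on $d,\bar\beta,C_H$ and, once (6) is used, on $\Gamma$. The sample size is large throughout.

Let $G=(1-\epsilon)P+\epsilon Q$. Since $\Pr(N>n)\le e^{-cn}$, we may treat the retained observations as a Poisson process with intensity $mG$. Put $f^\circ=(1-\epsilon)f\in[1/4,2]$ and
$$f_h(x)=\int K_h(x,x')f^\circ(x')\,dx',\qquad q_h(x)=\epsilon\int K_h(x,x')\,dQ(x',y'),\qquad p_h=f_h+q_h.$$
For $x$ in a box $B$, let $w(x)=\exp\{-mG(B\times\mathbb R)\}$. If $F$ vanishes unless its arguments lie in one box, then
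$$ES_k[F]=\int w(x_1)F\,dG^{\otimes k}.\tag{A.1}$$

Let $\gamma_h=\int wq_h^3$. We have $\int q_h=\epsilon$ and $\lambda_hq_h\le-\log w$. Together with $2q^2\le q+q^3$ and Jensen's inequality, this gives, for $h\le h'\le h_0$,
$$\int wq_h^2\le\frac{\epsilon}{\lambda_h},\qquad \gamma_h\le\frac{\epsilon}{\lambda_h^2},\qquad 2\int wq_h^2\le\epsilon+\gamma_h,\qquad \gamma_{h'}\le\gamma_h.\tag{A.2}$$

The boxes contribute independently to $S_k[F]$. Suppose each contribution is bounded by $u\le C/\log n$, and $ES_k[|F|]\le V$ with $V\ge1$. The variance is then at most $uV$. By Bernstein's inequality, with probability at least $1-n^{-3}$,
$$|S_k[F]-ES_k[F]|\le CV(u\log n)^{1/2}.\tag{A.3}$$
We apply (A.3) to $O(n\log n)$ statistics, and work on the event that all these bounds hold and $N\le n$. This event has probability at least $1-1/n$.

Let $\mu_x(t)=\exp\{itg(x)-t^2\sigma^2(x)/2\}$, regarded as an element of $L^2$ of the standard normal law. For independent clean responses at $x$ and $x'$,
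$$E\{1-\chi(Y-Y')\}=\langle\mu_x,\mu_{x'}\rangle=\tfrac12\{v(x)+v(x')\}-\tfrac12\|\mu_x-\mu_{x'}\|^2.\tag{A.4}$$
Define
$$\rho_h=\frac12\iint w(x)K_h(x,x')\Big[\{f^\circ(x)-f^\circ(x')\}^2+\|f^\circ(x)\mu_x-f^\circ(x')\mu_{x'}\|^2\Big]dx\,dx'.$$
Conditions C1–C3, together with $f^\circ\ge1/4$ and $\|\mu_x\|\le1$, give
$$\rho_h\le Ch^{2(\alpha\wedge\beta)},\qquad \iint wK_h\|\mu_x-\mu_{x'}\|^2\le C\rho_h.\tag{A.5}$$
Finally, put $r_h=h^{2(\alpha\wedge\beta)}+t_h+\epsilon/\lambda_h^2$ and $r_*=\min_{\mathcal H}r_h$. Note that $r_*\ge\epsilon$.

**Lemma A.1.** *For every $h\in\mathcal H$, we have $\rho_h+\gamma_h\le2D(h)+Cr_*$ and $D(h)\le Cr_h$.*

**Proof.** By (A.1) and $\int w(p_h-p_{h'})p_{h'}=0$,
$$E\hat T(h,h')=\int wF,\qquad F=(p_h-p_{h'})^2(p_h-2).$$
At a given point write $q=q_h$, $q'=q_{h'}$ and $z=f_h-f_{h'}$, so that $|z|\le2$. Then $F=(z+q-q')^2(f_h+q-2)$, and we claim that
$$q^3/8-C(z^2+q+q'+q'^3)\le F\le C(q+q^3+q'^3).\tag{A.6}$$
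The upper bound follows from $f_h\le2$. For the lower bound there are three cases.

- If $q\le8$, use $F\ge-6(z^2+q^2+q'^2)$, $q^2\le8q$ and $q^3\le64q$.
- If $8<q\le4q'$, use $F\ge0$ and $q^3\le64q'^3$.
- If $q>\max(8,4q')$, both $z+q-q'$ and $f_h+q-2$ are at least $q/2$.

Integrating (A.6) and using (A.2),
$$\gamma_h/8-Cr_{h'}\le E\hat T(h,h')\le C(\epsilon+\gamma_h).$$

For each statistic $S_k$ in (4) and (5), inequality (A.3) applies with $u=C/(n\lambda_h^2)$ and $V=C(1+\gamma_h)$. For instance, the expected absolute triple sum is at most $\int wp_h(p_h+p_{h'})^2\le C(1+\gamma_h)$. Hence $\hat T(h,h')$ and the first term of (5) each deviate from their means by at most
$$Ct_h(1+\gamma_h)(\log n)^{-1/2}\le t_h+\gamma_h/16.$$

It follows that $\hat T(h)\le Cr_h$, and that $\gamma_h\le16\{\hat T(h)+t_h\}+Cr_{h'}$ for every $h'\ge h$ in $\mathcal H$. The last inequality also holds for $h'<h$, because then $\gamma_h\le\gamma_{h'}\le r_{h'}$. Thus
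$$\gamma_h\le16\{\hat T(h)+t_h\}+Cr_*.\tag{A.7}$$

Let $M=\int w(f^\circ)^2(1+v)$, which does not depend on $h$. By (A.1) and (A.4), the first term of (5) has expectation $-M+\rho_h-\vartheta_h$. Here $\vartheta_h$ comes from pairs containing an outlier, and
$$0\le\vartheta_h\le2\int w(2f_hq_h+q_h^2)\le9\epsilon+\gamma_h.$$
By (A.7), the penalty in (5) is at least $2\gamma_h+t_h-Cr_*$. Therefore
$$\rho_h+\tfrac{15}{16}\gamma_h-Cr_*\le CV(h)+M\le Cr_h.$$
In particular $|\min_{\mathcal H}CV+M|\le Cr_*$, and both assertions follow. ∎

**Lemma A.2.** *For all bandwidths with $1/n\le\lambda_h\le1$ and $h_0\le b\le1$,*
$$\|\hat\sigma_{h,b}-\sigma\|_1\le C\Big(b^\beta+\rho_h+s_{h,b}+\epsilon+\int wq_h^2\Big).$$

**Proof.** We may assume $s_{h,b}\le1$. Fix a $b$-cube $I$. Let $\mathbf u(x)$ be the vector of monomials of degree less than $\bar\beta$, in coordinates that map $I$ onto the unit cube. Write $\bar{\mathbf u}=\{\mathbf u(x_1)+\mathbf u(x_2)\}/2$. Taylor's theorem gives $\theta$ with $|\theta|\le C$ and $\sup_I|v-\theta^T\mathbf u|\le Cb^\beta$.

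The coefficient vector $\hat\theta$ minimizing (3) satisfies $\hat B_I(\hat\theta-\theta)=\hat Z_I$, where
$$\hat B_I=b^{-d}S_2[\mathbb 1_IK_h\bar{\mathbf u}\bar{\mathbf u}^T],\qquad \hat Z_I=b^{-d}S_2[\mathbb 1_IK_h\bar{\mathbf u}\{1-\chi(y_1-y_2)-\theta^T\bar{\mathbf u}\}].$$
Put $\omega_I=b^{-d}\int_I(q_h+wq_h^2)$.

Pairs containing an outlier add a positive semidefinite matrix to $E\hat B_I$. Moreover $w\ge e^{-2}(1-q_{h_0})$ and $\int_Iq_{h_0}=\int_Iq_h$, and every polynomial $\pi$ satisfies
$$\iint_{I\times I}K_h(x,x')\Big\{\frac{\pi(x)+\pi(x')}2\Big\}^2dx\,dx'\ge\frac12\int_I\pi^2.$$
So the least eigenvalue of $E\hat B_I$ is at least $c-C\omega_I$.

If the least eigenvalue of $\hat B_I$ is at least $c/2$, then $|\hat\theta-\theta|\le C|\hat Z_I|$. Otherwise $C\omega_I+\|\hat B_I-E\hat B_I\|\ge c/2$, while truncation keeps the error bounded. In both cases,
$$\sup_I|\hat\sigma_{h,b}-\sigma|\le C\big(b^\beta+\omega_I+|\hat Z_I|+\|\hat B_I-E\hat B_I\|\big).\tag{A.8}$$

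By (A.1) and (A.4),
$$|E\hat Z_I|\le C\Big(b^\beta+\omega_I+b^{-d}\iint_{I\times I}wK_h\|\mu_x-\mu_{x'}\|^2\Big).$$
Apply (A.3) with $u=C/(n\lambda_hb^d)$ and $V=C(1+\omega_I)$. The entries of $\hat B_I$ and $\hat Z_I$ then deviate from their means by at most $C(s_{h,b}+\omega_I)$. Multiply (A.8) by $b^d$, sum over $I$ and use (A.5). ∎

**Proof of Theorem 4.1.** (a) The two lemmas and (A.2) give a constant $C_0$ such that
$$\|\hat\sigma_b-\sigma\|_1\le C_0\{b^\beta+r_*+e(b)\}\quad\text{for all }b.\tag{A.9}$$
The function $e$ is nonincreasing. So for $\Gamma\ge\Gamma_0=2C_0$ we have $A(b)\le2C_0(b^\beta+r_*)$. By (6), for every $b$,
$$\|\hat\sigma_{\hat b}-\hat\sigma_b\|_1\le A(b\vee\hat b)+\Gamma e(b\wedge\hat b)\le2\{A(b)+\Gamma e(b)\}.$$
Hence $\|\hat\sigma-\sigma\|_1\le C\{b^\beta+r_*+e(b)\}$. Lemma A.1 gives $e(b)\le Cr_h+s_{h,b}$ for every $h\in\mathcal H$. Since $h^{2(\alpha\wedge\beta)}\le h^{2\alpha}+b^\beta$, part (a) follows.

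(b) Put $\delta=R_{\rm tri}(\epsilon)$ and $a=d/(2\alpha)$. The loss is bounded, so we may assume that $\delta\log n$ is below a small constant. By (2),
$$n\delta^{2+d/\beta}\ge1,\qquad n^2\delta^{2+a+d/\beta}\ge1,\qquad n^3\delta^{2+2a}\ge1,\qquad n^2\delta^{1+2a}\ge\epsilon.$$
Choose $b\ge h_0$ and $h\le h_0$ with $b\asymp\delta^{1/\beta}$ and $\lambda_h\asymp\min(1,n\delta^a)$. Then
$$b^\beta+h^{2\alpha}\le C\delta,\qquad s_{h,b}+t_h\le C\delta\log n,\qquad \epsilon/\lambda_h^2\le C(\epsilon+\delta).$$
In particular $h\in\mathcal H$, and (a) applies. The exceptional event adds at most $C/n$ to the risk.

(c) At $P_0$ we have $\rho_h=0$ and $f_h=f_{h'}$, and $v$ is constant. The terms $b^\beta$ and $h^{2(\alpha\wedge\beta)}$ can therefore be dropped throughout the argument. Take $b=1$ and $h=h_0$. ∎

### A.2. Lower bounds

Constants may now depend also on $\alpha,\beta,\eta$. We write $a=d/(2\alpha)$, and bandwidths need not be dyadic.

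Let $\phi(x)=\prod_{l=1}^d\cos(\pi x_l/2)\mathbb 1\{|x_l|\le1\}$. Put $\phi_j(x)=\phi(x/h-j)$ for those $j\in\mathbb Z^d$ for which this function is not identically zero on $[0,1]^d$. Then $\sum_j\phi_j^2=1$ on the cube. Aronow and Lopatto (2026) also use such weights to keep the variance constant. For independent standard normal $\xi_j$, the field
$$\Xi(x)=\sum_j\xi_j\phi_j(x)$$
is standard normal at every point. On the event $\Omega=\{\max_j|\xi_j|\le\log n\}$ we have $\|\Xi\|_{C^\alpha}\le Ch^{-\alpha}\log n$. Below, $1/h$ is always bounded by a power of $n$, so $\Pr(\Omega)\to1$.

We use the following consequence of Pinsker's inequality. For normal laws with a common mean and covariance matrices $\Sigma,\Sigma'\succeq I/2$,
$$d_{TV}\le C\|\Sigma-\Sigma'\|_F.\tag{A.10}$$

The next lemma follows the approach of Wang et al. (2008) and Shen et al. (2020). We give the proof because their design classes differ from ours.

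**Lemma A.3.** *In either contamination model, for $\eta>0$ and large $n$, every estimator has maximal risk over $\mathcal P(\alpha,\beta)$ at least $n^{-\eta}(\epsilon+R_{\rm pair})$, for all $\epsilon\in[0,1/2]$.*

**Proof.** The term $\epsilon$ matters only if $\epsilon\ge n^{-1/2}$. Changing the scale of $P_0$ to $1+c\epsilon$ moves it by at most $\epsilon/2$ in total variation. The two gross-error neighbourhoods then intersect. Also, the two samples can be coupled to differ in at most $\epsilon n$ places with probability tending to one. So the risk is at least $c\epsilon$ in both models.

For the other terms take clean data and $f\equiv1$. Divide the cube into $b^{-d}$ cubes of side $b$, and place in each a rescaled copy $\psi_I$ of a fixed smooth bump with values in $[0,1]$. For $\omega\in\{0,1\}^{b^{-d}}$, put
$$\psi_\omega=\sum_I\omega_I\psi_I,\qquad \sigma_\omega^2=1-\delta\psi_\omega^2,\qquad \delta=cb^\beta.$$
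By Assouad's lemma (Tsybakov, 2009, Chapter 2), the risk is at least $c\delta$ whenever the data laws for neighbouring $\omega$ are within $1/2$ in total variation. We apply (A.10) conditionally on the design.

With $g=0$, we have $E\|\Sigma-\Sigma'\|_F^2\le Cn\delta^2b^d$. This gives $\varrho_n$.

The second term of $R_{\rm pair}$ exceeds $\varrho_n$ only if $a>2+d/\beta$. In that case take $g=\sqrt\delta\,\psi_\omega\Xi$ and $h^{2\alpha}=\delta\log^3n$. Then $h\le b$, and C2 holds on $\Omega$. After averaging over $\Xi$, all responses have variance one. Two responses are correlated only if their design points are within $2h$ in each coordinate. Hence $E\|\Sigma-\Sigma'\|_F^2\le Cn^2\delta^2b^dh^d$. Conditioning on $\Omega$ changes each law by $o(1)$. This gives the second term up to a power of $\log n$. ∎

**Proof of Theorem 5.1.** We construct a rough model and a slightly contaminated version of $P_0$ whose random intensities have almost the same first two moments. We then show that the remaining difference is either undetectable or removable by contamination of size $\epsilon=\epsilon_n$.

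*Step 1: parameters.* Let
$$\delta_*=\max\{n^{-3/(2+2a)},(\epsilon/n^2)^{1/(1+2a)}\},\qquad \lambda_*=n\delta_*^a.$$
In view of Lemma A.3, and since $\eta$ is arbitrary, it suffices to prove a lower bound $cn^{-\eta}\delta_*$ for those $n$ with $\delta_*>n^{2\eta}(\epsilon+\varrho_n)$. One of the following holds:
$$\text{(I)}\quad n\lambda_*^2\delta_*^2=1,\qquad\qquad\text{(II)}\quad\lambda_*^2\delta_*=\epsilon.$$
In both cases $\lambda_*\le1$. Put
$$\delta=n^{-\eta}\delta_*,\quad L=n^{a\eta/(4a+8)},\quad h^{2\alpha}=\delta L^4,\quad \lambda=nh^d,\quad \kappa=L\sqrt\delta,\quad p=\delta L^{-6}.$$
Then
$$\lambda=\lambda_*L^{-8},\quad \varrho_n\le\delta/L,\quad \kappa=h^\alpha/L,\quad \kappa\sqrt p=\delta L^{-2},\quad \kappa/\sqrt p=L^4.\tag{A.11}$$

*Step 2: the rough model.* Let $\nu=2nP_0$. Condition the $\xi_j$ on $\Omega$, which keeps them independent, and let $\xi_j'$ be independent random signs. Define
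$$g=\sqrt\delta\,\Xi,\qquad \sigma^2\equiv1-\delta,\qquad \Theta=\kappa\sqrt{1-p}\sum_j\xi_j'\phi_j,\qquad f=\frac{1+\Theta}{\int(1+\Theta)}.$$
For large $n$, every realization belongs to $\mathcal P(\alpha,\beta)$.

Let $1+\Psi(x,y)$ be the density of $N(g(x),1-\delta)$ with respect to $N(0,1)$. The intensity $\Lambda_1=(1+\Theta)(1+\Psi)\nu$ is proportional to the law of this model. With $\mathbb 1_n=\mathbb 1\{|y|\le\log n\}$, put
$$V=(1+\Theta)\Psi\mathbb 1_n,\qquad W=\Theta\mathbb 1_n+V.$$
The measures $\Lambda_1$ and $(1+W)\nu$ differ by $o(1)$ in total variation, uniformly over realizations. Hence so do the corresponding Poisson laws.

Reveal the pairs $(\xi_j,\xi_j')$ in a fixed order, and write $V-EV=\sum_jV_j$ as a sum of martingale differences. For $|y|\le\log n$ we have $|\Psi|\le C\sqrt\delta\log^2n$. Changing $(\xi_j,\xi_j')$ changes $V$ by at most $C\sqrt\delta(\log n)^2\phi_j$. Therefore, for large $n$,
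$$|V_j|\le\kappa\phi_j,\qquad |W|\le C\kappa,\qquad \operatorname{Cov}\{V(z),V(z')\}=\sum_jEV_j(z)V_j(z').$$

Without the conditioning on $\Omega$, we would have $E\Psi=0$. Hence $\int|EV|\,d\nu\le Cn\Pr\{|N(0,1)|>\log n\}$, which is smaller than any power of $n$.

*Step 3: contaminated pure noise.* Take mutually independent variables: $I_j$, Bernoulli with parameter $p$; random signs $\zeta_j$; and copies $V_j^*$ of the random functions $V_j$. Put
$$W'=\sum_jW_j',\qquad W_j'=I_jp^{-1/2}(\kappa\phi_j\mathbb 1_n+\zeta_jV_j^*)-\kappa p^{1/2}\phi_j\mathbb 1_n.$$
Then $EW'=0$, $|W'|\le CL^4$ and $W'\ge-2^d\delta L^{-2}$. Consequently
$$\Lambda_0:=(1+W')\nu=(1-2^d\delta L^{-2})\nu+\Lambda',\qquad \Lambda'\ge0,\quad E|\Lambda'|\le Cn\delta L^{-2},\tag{A.12}$$
where $|\cdot|$ denotes total mass.

By construction, the covariance of $W'$ is the sum of the covariances of $\Theta\mathbb 1_n$ and $V$. Since $\Theta$ is centred and independent of $\Psi$, it differs from the covariance of $W$ by at most $C\kappa^2\{|EV(z)|+|EV(z')|\}$. So the first two cumulant functions of $W$ and $W'$ differ by $o(1)$ in $L^1(\nu)$ and $L^1(\nu^{\otimes2})$, respectively.

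*Step 4: a factorization.* Consider the finite signed measures on finite point configurations in $[0,1]^d\times\mathbb R$, multiple points being allowed. With superposition as product and the variation norm, they form a commutative Banach algebra. Its unit $1$ is the point mass at the empty configuration.

Let $[z]$ be the point mass at the configuration $\{z\}$, minus $1$. The Poisson law with intensity $\Lambda$ is ${\rm Poi}(\Lambda)=\exp\int[z]\,d\Lambda(z)$. Define, by setwise integration,
$$J_k(u)=\int[z_1]\cdots[z_k]\,u(z_1,\dots,z_k)\,d\nu^{\otimes k}.$$
Then $\|J_k(u)\|\le2^k\|u\|_1$ and $J_k(u)J_l(u')=J_{k+l}(u\otimes u')$.

Let $\Pi_W=E\,{\rm Poi}((1+W)\nu)$, and let $c_k^W$ be the joint cumulant of $W(z_1),\dots,W(z_k)$. The moment–cumulant formula gives
$$\Pi_W={\rm Poi}(\nu)\sum_{k\ge0}\frac{J_k(EW^{\otimes k})}{k!}={\rm Poi}(\nu)\exp\sum_{k\ge1}\frac{J_k(c_k^W)}{k!},\tag{A.13}$$
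provided that the last series converges absolutely. The same holds for $W'$.

For convergence we use an inequality of Féray et al. (2016, Chapter 9). Suppose that $k$ random variables are bounded by $B$ and are indexed by the vertices of a graph, in such a way that disjoint sets of vertices with no edge between them index independent families. Then their joint cumulant is bounded in absolute value by $2^{k-1}B^k$ times the number of spanning trees of the graph.

For both $W$ and $W'$ we may take $B=CL^4$ and join $z_i,z_l$ when $|x_i-x_l|_\infty<2h$. There are $k^{k-2}$ trees on $k$ vertices, and each is present on a set of $\nu^{\otimes k}$-measure at most $2n(C\lambda)^{k-1}$. Hence the $k$th term of the series has norm at most $CnL^4(CL^{-4})^{k-1}$. This justifies (A.13). It also shows that the terms with $k>k_0$ sum to $o(1)$, for a large fixed $k_0$.

For $3\le k\le k_0$, put $u_k=(c_k^W-c_k^{W'})/k!$. This function vanishes unless all the $x_i$ are within $2k_0h$ of $x_1$ in each coordinate. We have $|c_k^W|\le C\kappa^k$. The cumulants of $W'$ add over the independent $W_j'$, at most $2^d$ of which contribute at given arguments, and $E\sup|W_j'|^k\le CpL^{4k}$. Therefore
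$$|u_k|\le C\delta L^{4k-6}.\tag{A.14}$$
Together with Step 3, this yields
$$\Pi_W=\Pi_{W'}\exp(\ell+o),\qquad \ell=\sum_{k=3}^{k_0}J_k(u_k),\tag{A.15}$$
where $o$ denotes an element whose norm tends to zero.

*Step 5: in case (I), $\|\Pi_W-\Pi_{W'}\|\to0$.* Since $W'\ge-1/2$, the law $\Pi_{W'}$ is the product of ${\rm Poi}(\nu/2)$ and a probability law. By (A.15) it suffices to show that
$$\|{\rm Poi}(\nu/2)(\exp\ell-1)\|\to0.\tag{A.16}$$

Write $\ell=\sum_I\ell_I$, according to the cube $I$ of side $h$ that contains $x_1$. There are at most $Cn/\lambda$ cubes. By (A.14) and $\lambda\le L^{-8}$, we have $\|\ell_I\|\le1/L$. Also, each kernel $u_k\mathbb 1_I(x_1)$ has squared $L^2(\nu^{\otimes k})$ norm at most $C\delta^2L^{12}\lambda^3$, which tends to zero.

Let $1+\ell_I'$ be a Taylor polynomial of $\exp\ell_I$ of large fixed degree. Then $\exp\ell_I=(1+\ell_I')(1+o_I)$ with $\sum_I\|o_I\|\to0$.

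Divide the cubes into a fixed number $k_1$ of classes, so that the $2k_0h$-neighbourhoods of the cubes in each class are disjoint. Put $\tau=1/(2k_1)$. By the Mecke formula, ${\rm Poi}(\tau\nu)J_k(u)$ has density $\tau^{-k}\mathcal I_k(u)$ with respect to ${\rm Poi}(\tau\nu)$. Here $\mathcal I_k(u)$ is the multiple integral with respect to the compensated process. It has mean zero and variance at most $k!\tau^k\|u\|_2^2$ (Last and Penrose, 2017, Chapter 12).

Each $\ell_I'$ is a fixed finite linear combination of terms $J_k(u)$, where $u$ is a tensor product of the kernels above. So, for a product over one class, ${\rm Poi}(\tau\nu)\prod_I(1+\ell_I')$ has density $\prod_I(1+F_I)$. The $F_I$ are independent and centred, with $EF_I^2\le C\delta^2L^{12}\lambda^3$. By (I) and (A.11),
$$E\Big\{\prod_I(1+F_I)-1\Big\}^2\le\exp(Cn\lambda^2\delta^2L^{12})-1\le\exp(CL^{-4})-1\to0.$$
Thus ${\rm Poi}(\tau\nu)\prod_I\exp\ell_I={\rm Poi}(\tau\nu)+o$ for each class. Multiplying these $k_1$ relations proves (A.16). In this case we set $\Lambda_+=\Lambda_-=0$.

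*Step 6: in case (II), contamination cancels $\ell$.* This step is a form of the moment matching for Poisson mixtures used, for example, by Wu and Yang (2016).

Let $\Pi_z=\exp([z]/L)$. This is the Poisson law whose intensity is an atom of mass $1/L$ at $z$. The logarithmic series gives, for any fixed $k_2$,
$$\Big\|[z]-L\sum_{r=1}^{k_2}\frac{(-1)^{r-1}}r(\Pi_z-1)^r\Big\|\le CL^{-k_2}.$$
The approximant is a linear combination of the Poisson laws $1,\Pi_z,\dots,\Pi_z^{k_2}$, with coefficients of size $O(L)$ that sum to zero.

Substitute it for each $[z_i]$ in $\ell$. Since $\|u_k\|_1\le Cn\lambda^{k-1}\delta L^{4k-6}$, taking $k_2$ large gives
$$\ell=\int{\rm Poi}(\Lambda)\,d(\varpi_+-\varpi_-)(\Lambda)+o.$$
Here $\varpi_+$ and $\varpi_-$ are positive measures on intensities with $|\Lambda|\le C/L$. They have the same total mass, which is at most
$$C\sum_{k=3}^{k_0}L^k\|u_k\|_1\le Cn\delta\lambda^2L^9.$$

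Let $\Lambda_\pm$ be the sum of the points of a Poisson process with intensity $\varpi_\pm$, independent of everything else. Then
$$\Pi_\pm:=E\,{\rm Poi}(\Lambda_\pm)=\exp\int\{{\rm Poi}(\Lambda)-1\}\,d\varpi_\pm(\Lambda).$$
So (A.15) gives $\|\Pi_W\Pi_--\Pi_{W'}\Pi_+\|\to0$. By (II) and (A.11),
$$E|\Lambda_\pm|\le Cn\delta\lambda^2L^8\le CnL^{-8}\min(\epsilon,\delta).\tag{A.17}$$

*Step 7: conclusion.* In both cases, the mixed Poisson processes with intensities $\Lambda_0+\Lambda_+$ and $\Lambda_1+\Lambda_-$ have laws at total variation distance $o(1)$. Each has at least $n$ points with probability tending to one. Apply $\sigma_n^*$ to $n$ of these points, chosen in random order. Given the intensity and the number of points, they are i.i.d. from the normalized intensity.

For the first process, (A.12), (A.17) and Markov's inequality show that the normalized intensity lies in the gross-error neighbourhood of $P_0$ of size $\delta/L$, with probability tending to one. On that event, (7) and (A.11) bound the conditional risk by $2k_n\delta/L=o(\delta)$. Hence $\|\sigma_n^*-1\|_1\le\delta/4$ with probability tending to one. The same must then hold for the second process.

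For the second process, with probability tending to one, the normalized intensity lies in the $\epsilon$-neighbourhood of a law in $\mathcal P(\alpha,\beta)$ whose scale is $\sqrt{1-\delta}\le1-\delta/2$. So the maximal risk at level $\epsilon$ is at least $\delta/5$ for large $n$. ∎

**Proof of Theorem 5.2.** (a) Apply the proof of Lemma A.2 to the clean sample, with $h=h_0$. Inequality (A.8) is deterministic. It remains valid when $\hat B_I$ and $\hat Z_I$ are computed from the altered sample and $E\hat B_I$ is the clean expectation.

One replacement affects at most two boxes. Since $\lambda_{h_0}\asymp1$, all replacements together change $\sum_Ib^d(|\hat Z_I|+\|\hat B_I-E\hat B_I\|)$ by at most $C\epsilon$. Thus (A.9) holds with $e(b)=s_{h_0,b}$ and with $h_0^{2\alpha}+\epsilon$ in place of $r_*$. The argument following (A.9), with $b\asymp n^{-1/(2\beta+d)}$, gives the risk bound. At $P_0$ the terms $b^\beta$ and $h_0^{2\alpha}$ are absent, which gives (7).

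(b) By Lemma A.3 we may assume $n^{-2\alpha/d}>n^{2\eta}\varrho_n$. Take $\delta_*=n^{-2\alpha/d}$, so that $\lambda_*=1$, and define $\delta,L,h,\lambda$ as in Step 1 above. With uniform design, consider
$$Y_i^1=\sqrt{1-\delta}\,U_i+\sqrt\delta\sum_j\phi_j(X_i)\xi_j,\qquad Y_i^0=\sqrt{1-\delta}\,U_i+\sqrt\delta\sum_j\phi_j(X_i)\xi_{ij},$$
where the $\xi_{ij}$ are further independent standard normal variables. The pairs $(X_i,Y_i^0)$ form a sample from $P_0$. Given $(\xi_j)$ in $\Omega$, the pairs $(X_i,Y_i^1)$ form a sample from a law in $\mathcal P(\alpha,\beta)$ with scale $\sqrt{1-\delta}$.

Given the design, pass from $Y^0$ to $Y^1$ one index $j$ at a time. Step $j$ concerns only the $N_j$ points in the support of $\phi_j$. Condition on the normal variables attached to the other indices $j$, and on the $U_i$ at the other design points. The two laws of these $N_j$ responses are then normal with a common mean and equal variances. Their covariances differ by at most $\delta$ in each off-diagonal entry.

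By (A.10), a maximal coupling changes on average at most
$$CN_j\,\delta\{N_j(N_j-1)\}^{1/2}\le C\delta N_j(N_j-1)$$
responses. Gluing these couplings and averaging over the design, we can couple $Y^0$ and $Y^1$ so that they differ in at most $Cn\lambda\delta=Cn\delta L^{-8}$ places on average.

Hence a rule with replacement level $\delta/L$ can turn the first sample into the second, with probability tending to one. As in Step 7, resistance forces $\|\sigma_n^*-1\|_1\le\delta/4$ on the second sample, with probability tending to one. The maximal risk on clean data, and hence at every level $\epsilon_n$, is at least $\delta/5$. ∎

**Proof of Corollary 5.1.** Lemma A.3 gives the lower bound for the clean minimax risk. For the upper bound, apply Lemma A.2 and (A.5) with $\epsilon=0$, $b\asymp R_{\rm pair}^{1/\beta}$ and $\lambda_h\asymp\min(1,nR_{\rm pair}^a)$.

By Theorems 4.1 and 5.1, resistance to gross errors is compatible with this rate exactly when $n^{-3/(2+2a)}=O(R_{\rm pair})$. This is equivalent to $a\le2+3d/\beta$. By Theorem 5.2, the corresponding condition for replacements is $n^{-1/a}=O(R_{\rm pair})$, which is equivalent to $a\le2+d/\beta$. Substituting $a=d/(2\alpha)$ gives the two thresholds. ∎
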